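\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\td{\stackrel{d}{\rightarrow}}

\begin{document}

\noindent{\bf\Large A short proof of the limit theorems for Pearson's
goodness-of-fit tests for sparse distributions}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Chang, Li and Qi proved that Pearson's
chi-squared statistic is asymptotically normal under the null
hypothesis when the number of cells tends to infinity with the sample
size and the cell probabilities satisfy two conditions on their
negative powers. They also treated Zelterman's $D^2$ statistic and a
family of weighted statistics. We give a short proof of all these
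theorems under the original hypotheses. We differentiate the
characteristic function and average over two of the observations. The
result is an exact identity whose error terms are all controlled by
one second moment, with no restriction on the cell probabilities. The
same identity gives a necessary and sufficient condition for the
$D^2$ statistic, standardized by its mean and variance, to converge
to the standard normal law as the number of cells and the sample size
grow.

\section{Introduction}\label{introduction}

Let $X_1,\dots,X_n$ be independent observations, each of which falls
into cell $x\in\{1,\dots,k\}$ with probability $p_x>0$, and let $o_x$
be the number of observations in cell $x$. The statistic of
Pearson~\cite{Pearson} for testing these probabilities is
\[
\mathcal{X}_n^2=\sum_{x=1}^k\frac{(o_x-np_x)^2}{np_x}.
\]
For fixed cells its limit is chi-squared with $k-1$ degrees of
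freedom. When $k=k_n$ tends to infinity, one looks for a normal limit
instead.

Normal limits were obtained by Tumanyan~\cite{Tumanyan},
Steck~\cite{Steck}, Holst~\cite{Holst} and Morris~\cite{Morris} under
conditions that keep $n/k$ bounded away from zero. Work on sparser
tables uses the decomposition
\begin{equation}\label{SS}
\mathcal{X}_n^2=S_{n1}+S_{n2},\qquad
S_{n2}=\sum_{x=1}^k\frac{o_x-np_x}{np_x}.
\end{equation}
Here $S_{n2}$ is a sum of independent random variables, and $S_{n1}$,
the $D^2$ statistic of Zelterman~\cite{Zelterman}, is a constant plus
a degenerate $U$-statistic. Rempa{\l}a and Weso{\l}owski~\cite{RW}
proved asymptotic normality when $S_{n2}$ is negligible,
$n^2/k\to\infty$ and a moment condition holds. They used a martingale
central limit theorem together with Rosenthal's and other moment
inequalities. D\"obler~\cite{Dobler} derived Wasserstein bounds for
$\mathcal{X}_n^2$ from a general theory of non-linear exchangeable
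pairs.

Chang, Li and Qi~\cite{CLQ} allowed both terms in \eqref{SS} to
contribute, and also found the limiting behavior of
$S_{n1}+c|S_{n2}|$ and of its weighted versions. To apply the
martingale central limit theorem, they show that a conditional
variance concentrates, and they expand the fourth moments of the
increments over five types of quadruples of cells. A second
martingale argument then gives the joint law of the two terms.

In this paper we obtain all four theorems of \cite{CLQ} from one
computation, Lemma~\ref{lem2}. By symmetry, the derivative of the
joint characteristic function can be written in terms of the single
pair $(X_1,X_2)$, and the average over this pair can be taken
exactly. The Cauchy--Schwarz inequality then leaves a linear
differential equation with a small error. Solving it gives the law of
$S_{n1}$ and its asymptotic independence from $S_{n2}$ at once. The
argument needs no martingale limit theorem, no transfer from
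independent Poisson counts, and no moment of $S_{n1}$ or of its
increments beyond the second.

The use of a differential equation for the characteristic function is
Tikhomirov's~\cite{Tikhomirov} form of the method of
Stein~\cite{Stein}. Removing the variables on which one summand
depends is a standard step in that method; see Barbour, Karo\'nski
and Ruci\'nski~\cite{BKR}. The representation of $S_{n1}$ as a sum
over pairs appears in \cite{RW,CLQ}, and our closing subsequence
argument is that of \cite{CLQ}. Infinitely divisible limits for
triangular arrays of $U$-statistics were studied by Jammalamadaka and
Janson~\cite{JJ}.

Section~\ref{main} states the results and Section~\ref{remarks}
comments on the method. The Appendix contains the complete proofs.

\section{Main results}\label{main}

All probabilities are computed under the null hypothesis, and
$n,k\ge2$. In limit statements, $n\to\infty$ and $k=k_n\to\infty$,
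and the cell probabilities and weights may depend on $n$. Sums over
$x$ run from $1$ to $k$. We write $\ii=\sqrt{-1}$, and $Z_1,Z_2$
denote independent standard normal random variables. Put
\[
\sigma_{n1}^2=\frac{2(k-1)(n-1)}{n},\qquad
\sigma_{n2}^2=\frac1n\Big(\sum_x\frac1{p_x}-k^2\Big),\qquad
\sigma_n^2=\sigma_{n1}^2+\sigma_{n2}^2,
\]
and
\[
W_n=\frac{S_{n1}-(k-1)}{\sigma_{n1}},\qquad
u_x=\frac{2}{n\sigma_{n1}p_x},\qquad q_x=\frac{1-p_x}{k-1}.
\]
The numbers $q_x$ are positive and sum to one. Define
\begin{equation}\label{psi}
\psi_n(s)=\sum_xq_x\,\frac{e^{\ii su_x}-1-\ii su_x}{u_x^2}.
\end{equation}
This is the exponent of an infinitely divisible law in Kolmogorov's
canonical form, although we shall not need that fact. Our basic
estimate is the following.

\begin{theorem}\label{thm0}
Let $V_n=\sum_{j=1}^nv(X_j)$, where $v$ is a real function with
$\E v(X_1)^2\le1/n$. For every $T>0$ there is a constant $C_T$,
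depending only on $T$, such that for $|s|,|t|\le T$
\begin{equation}\label{basic}
\Big|\E e^{\ii(sW_n+tV_n)}-e^{\psi_n(s)}\,\E e^{\ii tV_n}\Big|
\le C_T\big(n^{-1/2}+k^{-1/4}\big).
\end{equation}
\end{theorem}

We now state the theorems of \cite{CLQ}. For weights $c_x\ge0$ with
$\sum_xc_x=k$, let
\[
\overline S_{n2}=\sum_x\frac{c_x(o_x-np_x)}{np_x},\qquad
\overline\sigma_{n2}^2=\frac1n\Big(\sum_x\frac{c_x^2}{p_x}-k^2\Big),
\]
and
\[
L_n=\frac{1}{n^3\overline\sigma_{n2}^4}
\Big(\sum_x\frac{c_x^4}{p_x^3}-k^4\Big),
\]
with $L_n=0$ if $\overline\sigma_{n2}=0$. The weights $c_x\equiv1$
give back $S_{n2}$ and $\sigma_{n2}$. The hypotheses of \cite{CLQ}
are
\begin{equation}\label{C1}
\frac1{n^2k^2}\sum_x\frac1{p_x^2}\to0
\end{equation}
and
\begin{equation}\label{C2}
\min\Big(L_n,\ \frac{\overline\sigma_{n2}^2}{k}\Big)\to0.
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{CLQ}}]\label{thm1}
Condition \eqref{C1} implies $W_n\td N(0,1)$.
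\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2]{CLQ}}]\label{thm2}
Assume \eqref{C1}, and assume \eqref{C2} for the weights
$c_x\equiv1$. Then
\[
\frac{\mathcal{X}_n^2-(k-1)}{\sigma_n}\td N(0,1).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorems 2.3 and 2.4]{CLQ}}]\label{thm3}
Assume \eqref{C1} and \eqref{C2}, and fix $c\ge0$. Then
\[
\sup_{y}\Big|P\Big(\frac{S_{n1}+c|\overline S_{n2}|-(k-1)}{\sigma_{n1}}\le y\Big)
-P\Big(Z_1+\frac{c\overline\sigma_{n2}}{\sigma_{n1}}|Z_2|\le y\Big)\Big|\to0.
\]
\end{theorem}

Since \eqref{basic} holds for all cell probabilities, it also shows
how far \eqref{C1} can be relaxed.

\begin{corollary}\label{cor}
We have $W_n\td N(0,1)$ if and only if
\begin{equation}\label{C0}
\frac1k\,\#\big\{x:\ np_x\sqrt k\le K\big\}\to0
\quad\mbox{for every }K>0.
\end{equation}
Theorems~\ref{thm2} and~\ref{thm3} remain true with \eqref{C0} in
place of \eqref{C1}.
\end{corollary}

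Condition \eqref{C0} is strictly weaker than \eqref{C1}. For example,
if $k=n$, $p_1=n^{-3}$ and the other cells are equiprobable, then
\eqref{C0} holds and \eqref{C1} fails.

\section{Concluding remarks}\label{remarks}

The proof separates the roles of the hypotheses. The asymptotic
factorization of the joint characteristic function needs only
$n,k\to\infty$. Condition \eqref{C1} is used once, to replace
$\psi_n(s)$ by $-s^2/2$. Condition \eqref{C2} ensures that the linear
term is negligible or satisfies Lyapunov's condition.

Estimate \eqref{basic} also covers non-normal limits. For
equiprobable cells, $S_{n2}=0$ and all the $u_x$ equal one number
$u\sim\sqrt{2k}/n$. Then $e^{\psi_n}$ is the characteristic function
of $u(N-u^{-2})$, where $N$ is Poisson with mean $u^{-2}$. This
recovers the degenerate, Poisson and normal limits in
\cite[Corollary 3.2]{RW}, according as $n/\sqrt k$ tends to zero, to
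a positive number or to infinity. We do not claim that the rate in
\eqref{basic} is optimal.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix: Proofs of the Main Results}

Apart from the basic facts on convergence in distribution, including
L\'evy's continuity theorem, we use two textbook results. Lyapunov's
theorem states that a sum of $n$ independent copies of $\xi_n$
converges in distribution to $N(0,1)$ if $\E\xi_n=0$,
$\E\xi_n^2=1/n$ and $n\E\xi_n^4\to0$. P\'olya's theorem states that
distribution functions which converge to a continuous distribution
function do so uniformly.

Write $\sigma=\sigma_{n1}$, so that $k-1\le\sigma^2\le2(k-1)$, and set
\[
M=\binom n2,\qquad \rho=\frac2{n\sigma},\qquad
w(x,y)=u_xI(x=y)-\rho=\rho\Big(\frac{I(x=y)}{p_x}-1\Big).
\]

\begin{lemma}\label{lem1}
We have $W_n=\sum_{j<\ell}w(X_j,X_\ell)$. Moreover, $\E w(x,X_1)=0$
for every $x$, and $\E w(X_1,X_2)^2=\rho^2(k-1)=1/M$.
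\end{lemma}

\noindent{\it Proof.} Expanding the squares in $\mathcal{X}_n^2$
gives
\[
S_{n1}-(k-1)=\sum_x\frac{o_x(o_x-1)}{np_x}-(n-1).
\]
Thus $W_n=\sum_xu_x\binom{o_x}2-M\rho$, and $\binom{o_x}2$ counts the
pairs $j<\ell$ with $X_j=X_\ell=x$. The moment formulas hold because
$I(X_1=x)/p_x$ has mean $1$ and $I(X_1=X_2)/p_{X_1}$ has second
moment $k$. \qed

\begin{lemma}\label{lem2}
In the setting of Theorem~\ref{thm0}, fix $t\in[-T,T]$ and let
$\varphi(s)=\E e^{\ii(sW_n+tV_n)}$. Then for $|s|\le T$
\[
\varphi'(s)=\psi_n'(s)\varphi(s)+O\big(n^{-1/2}+k^{-1/4}\big),
\]
where the implied constant depends only on $T$.
\end{lemma}

\noindent{\it Proof.} In $Y=sW_n+tV_n$, collect the terms that involve
$X_1$ or $X_2$:
\begin{equation}\label{split}
Y=R+a(X_1)+a(X_2)+su_{X_1}I(X_1=X_2),
\end{equation}
where
\[
a(x)=tv(x)+s\sum_{\ell=3}^nw(x,X_\ell).
\]
Both $R$ and the function $a$ depend only on $X_3,\dots,X_n$. Given
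$X_1$, the terms $w(X_1,X_\ell)$ are independent and centered, so
\begin{equation}\label{second}
\E\sum_xp_xa(x)^2=\E a(X_1)^2
=t^2\E v(X_1)^2+s^2\,\frac{n-2}{M}\le\frac{3T^2}{n}.
\end{equation}

Put $f(x)=e^{\ii a(x)}$ and $\gamma_x=(e^{\ii su_x}-1)/u_x$. By
\eqref{split},
\[
e^{\ii Y}=e^{\ii R}f(X_1)f(X_2)
\big(1+u_{X_1}\gamma_{X_1}I(X_1=X_2)\big).
\]
Since $Y$ is symmetric in the observations,
$\varphi'(s)=\ii M\,\E\big(w(X_1,X_2)e^{\ii Y}\big)$. Average over
$X_1$ and $X_2$, and note that
$Mp_x^2w(x,x)u_x=M\rho^2(1-p_x)=q_x$. This gives the exact identity
\begin{equation}\label{identity}
\varphi'(s)=\ii\,\E\big(e^{\ii R}(A+B)\big),
\end{equation}
where
\[
A=M\rho\Big(\sum_xp_xf(x)^2-\Big(\sum_xp_xf(x)\Big)^2\Big),\qquad
B=\sum_xq_x\gamma_xf(x)^2.
\]
Let $\Gamma=\sum_xq_x\gamma_x$, so that $\ii\Gamma=\psi_n'(s)$. We use
\eqref{second} to replace $A$ by $0$, $B$ by $\Gamma$, and $R$ by $Y$.

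First, $A=M\rho\sum_xp_x(f(x)-m)^2$ with $m=\sum_xp_xf(x)$. The mean
minimizes the mean squared distance, and $M\rho\le n/\sigma$, so
\[
\E|A|\le\frac n\sigma\,\E\sum_xp_x|f(x)-1|^2
\le\frac n\sigma\,\E\sum_xp_xa(x)^2=O(k^{-1/2}).
\]
Second, $|\gamma_x|$ is at most $T$ and at most $2/u_x$, so
$|\gamma_x|^2\le2T/u_x=Tn\sigma p_x$. As $|f(x)^2-1|\le2|a(x)|$ and
$q_x\le1/(k-1)$, the Cauchy--Schwarz inequality gives
\[
\big(\E|B-\Gamma|\big)^2\le4\,\E\sum_xq_x|\gamma_x|^2a(x)^2
\le\frac{4Tn\sigma}{k-1}\,\E\sum_xp_xa(x)^2=O(k^{-1/2}).
\]
Third, $u_{X_1}I(X_1=X_2)$ has mean $\rho\le2/n$, so
\[
\big|\E e^{\ii R}-\varphi(s)\big|\le\E|Y-R|
\le2\E|a(X_1)|+T\rho=O(n^{-1/2}).
\]
Since $|\Gamma|\le T$, these three bounds and \eqref{identity} prove
the lemma. \qed

\begin{lemma}\label{lem3}
The function $g(x)=c_x/p_x-k$ satisfies
$\overline S_{n2}=\frac1n\sum_{j=1}^ng(X_j)$ and
\[
\E g(X_1)=0,\qquad \E g(X_1)^2=n\overline\sigma_{n2}^2,\qquad
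\E g(X_1)^4\le\sum_x\frac{c_x^4}{p_x^3}-k^4.
\]
\end{lemma}

\noindent{\it Proof.} The equalities follow from the definitions and
$\sum_xc_x=k$. Since $g\ge-k$,
\[
(g+k)^4-k^4-4k^3g-g^4=2kg^2(2g+3k)\ge0.
\]
Evaluate this at $X_1$ and take expectations. \qed

\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm0}.} We have
$|\psi_n(s)|\le s^2/2$ by \eqref{psi}, so $e^{\pm\psi_n}$ is bounded
by $e^{T^2/2}$ on $[-T,T]$. By Lemma~\ref{lem2},
$(e^{-\psi_n}\varphi)'=O(n^{-1/2}+k^{-1/4})$ on this interval.
Integrate from $0$ to $s$, use $\psi_n(0)=0$ and
$\varphi(0)=\E e^{\ii tV_n}$, and multiply by $e^{\psi_n(s)}$. \qed

\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm1}.} Taylor's formula gives
$|\psi_n(s)+s^2/2|\le\frac16|s|^3\sum_xq_xu_x$, and by \eqref{C1}
\[
\Big(\sum_xq_xu_x\Big)^2\le\sum_xq_xu_x^2
\le\frac{4}{n^2(k-1)^2}\sum_x\frac1{p_x^2}\to0.
\]
Hence \eqref{basic} with $t=0$ yields
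$\E e^{\ii sW_n}\to e^{-s^2/2}$ for every $s$. \qed

\vspace{10pt}
\noindent{\it Proof of Theorems~\ref{thm2} and~\ref{thm3}.} We use
\eqref{C1} only through its consequence $W_n\td N(0,1)$. Take
$v=g/(n\overline\sigma_{n2})$, or $v=0$ if $\overline\sigma_{n2}=0$.
By Lemma~\ref{lem3}, $\overline S_{n2}=\overline\sigma_{n2}V_n$ and
$\E V_n^2=n\E v(X_1)^2\le1$. Define
\[
(\alpha_n,\beta_n)=
\frac{(\sigma,\ c\overline\sigma_{n2})}
{\sqrt{\sigma^2+c^2\overline\sigma_{n2}^2}}.
\]
Every subsequence has a further subsequence along which these unit
vectors converge. We may therefore assume that
$(\alpha_n,\beta_n)\to(\alpha,\beta)$, where $\alpha^2+\beta^2=1$. We
claim that
\begin{equation}\label{joint}
(\alpha_nW_n,\ \beta_nV_n)\td(\alpha Z_1,\ \beta Z_2).
\end{equation}
If $\beta=0$, this holds because $\beta_nV_n\to0$ in mean square. If
$\beta>0$, then $\overline\sigma_{n2}^2/k$ is eventually bounded away
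from zero, so \eqref{C2} forces $L_n\to0$. Lemma~\ref{lem3} gives
$n\E v(X_1)^4\le L_n$, and so $V_n\td N(0,1)$ by Lyapunov's theorem.
Applying \eqref{basic} at $(s,t)$ and at $(s,0)$, we get
\[
\E e^{\ii(sW_n+tV_n)}=\E e^{\ii sW_n}\,\E e^{\ii tV_n}+o(1)
\to e^{-(s^2+t^2)/2},
\]
which proves \eqref{joint}.

For Theorem~\ref{thm2}, take $c=1$ and $c_x\equiv1$. The standardized
statistic is then $\alpha_nW_n+\beta_nV_n$, and its limit
$\alpha Z_1+\beta Z_2$ is standard normal.

For Theorem~\ref{thm3}, multiply the two random variables being
compared by $\alpha_n>0$, which leaves the supremum unchanged. They
become $\alpha_nW_n+\beta_n|V_n|$ and $\alpha_nZ_1+\beta_n|Z_2|$. Both
converge in distribution to $\alpha Z_1+\beta|Z_2|$, whose
distribution function is continuous. P\'olya's theorem finishes the
proof. \qed

\vspace{10pt}
\noindent{\it Proof of Corollary~\ref{cor}.} The product
$u_x\cdot np_x\sqrt k=2\sqrt k/\sigma$ lies between $\sqrt2$ and
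$2\sqrt2$. For any set $D$ of cells, $\sum_{x\in D}q_x$ differs from
$\#D/(k-1)$ by at most $1/(k-1)$. Thus \eqref{C0} is equivalent to
\[
Q_n(\varepsilon):=\sum_xq_xI(u_x\ge\varepsilon)\to0
\quad\mbox{for every }\varepsilon>0.
\]
If this holds, then the bound
$|\psi_n(s)+s^2/2|\le\varepsilon|s|^3/6+s^2Q_n(\varepsilon)$ and
\eqref{basic} give $W_n\td N(0,1)$.

Conversely, if $W_n\td N(0,1)$, then $|e^{\psi_n(1)}|\to e^{-1/2}$ by
\eqref{basic}, that is,
\[
\sum_xq_x\Big(\frac12-\frac{1-\cos u_x}{u_x^2}\Big)\to0.
\]
The function $\frac12-(1-\cos u)/u^2$ is positive and continuous on
$(0,\infty)$ and tends to $\frac12$ at infinity. It is therefore
bounded away from zero on $[\varepsilon,\infty)$, and
$Q_n(\varepsilon)\to0$.

The last assertion holds because the preceding proof used only
$W_n\td N(0,1)$ and \eqref{C2}. \qed

\begin{thebibliography}{99}
\bibitem{Pearson}
Pearson, K. (1900). On the criterion that a given system of
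deviations from the probable in the case of a correlated system of
variables is such that it can be reasonably supposed to have arisen
from random sampling, {\it Philosophical Magazine} \textbf{50},
157--175.
\end{thebibliography}

\end{document}
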